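\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{counter}{Counterexample}

\newcommand{\CE}{\textsc{Collect+Extend}}
\newcommand{\dn}[1]{^{\downarrow #1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Generic solution construction in Valuation-Based Systems:\\ exact conditions and optimal domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Valuation algebras give a common language for dynamic programming. Roca-Lacostena and Cerquides stated that, over any lattice of domains, their \CE{} algorithm builds a solution on every covering join tree, provided that configurations are merge-friendly and extension sets are piecewise extensible. Necessary and sufficient conditions were later found for domains that are sets of variables.

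We show that their statement holds exactly when the domains form a distributive lattice. For every lattice allowed by the axioms we determine the trees on which it holds, and on those trees we replace the two hypotheses by a weaker condition that is necessary and sufficient. We then prove that \CE{} needs no larger domains than any other generic algorithm. Such an algorithm sees its input only by combining and projecting the factors and reading extension sets, and it has to succeed whenever the two hypotheses hold and extension sets are nonempty. If it can work within a downward closed family of domains, even with randomness and unlimited time, then so can \CE{} on a suitable tree. For sets of variables the exact requirement is treewidth plus one variables, already for max-sum functions on countable frames.
\end{abstract}

\section{Introduction}

Non-serial dynamic programming \cite{BB} optimizes a sum of local functions in two passes: the first eliminates variables and the second assigns values to them. Shenoy \cite{Shenoy} gave axioms for this scheme, and Pouly and Kohlas \cite{PK} carried it over to valuations that need not be functions. Roca-Lacostena and Cerquides \cite{RC} found an error in the latter theory and rebuilt it over an arbitrary lattice of domains. Their main theorem states that merge-friendliness and piecewise extensibility make \CE{} correct on every covering join tree.

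The closest later work is by Roca-Lacostena, Cerquides and Pouly \cite{RCP}. They return to sets of variables, and prove that a two-factor condition, piecewise completability, is necessary and sufficient for the corresponding algorithm. For more general domains, Kohlas \cite{K17} bases local computation on Markov trees instead of join trees, and in \cite{K18} he constructs solutions for max-product potentials.

Those results concern particular algorithms, and leave open whether a different generic algorithm could use smaller domains. Database theory has answers to related questions. Tree projections characterize when a query can be evaluated from given joins and projections \cite{GS,SS}, or by local consistency \cite{GrS}, and a variant of treewidth governs the Sherali--Adams relaxations of valued constraint problems \cite{CRZ}. These theorems are about sets of variables, and do not treat algorithms that query extension sets.

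This paper makes three contributions.
\begin{enumerate}
\item We determine the trees on which the theorem of \cite{RC} is valid, which we call \emph{separating}. They include all covering join trees if and only if the domains form a distributive lattice. In all other cases that theorem fails (Theorem~\ref{thm:trees}).
\item For arbitrary configuration systems, we give necessary and sufficient conditions for \CE{} to return only solutions, and to reach all solutions, on separating trees (Theorem~\ref{thm:exact}). Neither hypothesis of \cite{RC} is necessary. This extends the characterization of \cite{RCP} beyond sets of variables.
\item We prove that the existence of a separating tree is necessary for \emph{every} generic algorithm, in the sense of Definition~\ref{def:alg}. Such an algorithm can find solutions within a downward closed family of domains if and only if \CE{} can (Theorem~\ref{thm:opt}). To our knowledge this is new even for sets of variables, where we prove it for ordinary max-sum functions on countable frames as well (Theorem~\ref{thm:var}).
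\end{enumerate}

\section{Background}

We first recall valuation algebras, configurations and extension sets, following \cite{RC}. After that we describe the \CE{} algorithm.

Let $D$ be a lattice with least element $\bot$. A \emph{valuation algebra} over $D$ is a set $\Phi$ with a labeling $d:\Phi\to D$, a combination $\otimes$, and projections $\phi\dn{x}$ for $x\le d(\phi)$, subject to these axioms.
\begin{description}
\item[A1] Combination is associative and commutative.
\item[A2] $d(\phi\otimes\psi)=d(\phi)\vee d(\psi)$.
\item[A3] $d(\phi\dn{x})=x$.
\item[A4] $(\phi\dn{y})\dn{x}=\phi\dn{x}$ for $x\le y\le d(\phi)$.
\item[A5] $(\phi\otimes\psi)\dn{z}=\phi\otimes\psi\dn{z\wedge d(\psi)}$ for $d(\phi)\le z\le d(\phi)\vee d(\psi)$.
\item[A6] $\phi\dn{d(\phi)}=\phi$.
\end{description}
As in \cite{RC}, there is an identity $e$ with $d(e)=\bot$.

By A2 and A3, the domains of valuations form an ideal of $D$. This ideal is modular. Indeed, let $x\le w$ and $y$ belong to it, and put $z=w\wedge(x\vee y)$. Comparing labels in A5 gives $z=x\vee(z\wedge y)=x\vee(w\wedge y)$. Only this ideal matters, so \emph{we assume throughout that $D$ is modular}.

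\paragraph{Configurations and extension sets.}
A \emph{configuration system} has a set $\Gamma_s$ for each $s\in D$, with $\Gamma_\bot=\{\diamond\}$, and surjective restrictions $\Gamma_t\to\Gamma_s$, $\bx\mapsto\bx_s$, for $s\le t$. Restrictions compose, and restricting from $t$ to $t$ is the identity. A \emph{merger} of configurations with scopes $s_1,\dots,s_k$ is an element of $\Gamma_{s_1\vee\dots\vee s_k}$ that restricts to each of them. The configuration system is \emph{merge-friendly} if $\bx\in\Gamma_s$ and $\by\in\Gamma_t$ have a merger whenever $\bx_{s\wedge t}=\by_{s\wedge t}$. The basic example is a \emph{variable system}: $D$ is the power set of a finite set of variables, each variable $u$ has a frame $\Omega_u$, and $\Gamma_s=\prod_{u\in s}\Omega_u$.

A \emph{family of extension sets} gives, for $s\le d(\phi)$ and $\bx\in\Gamma_s$, a set $E_\phi(\bx)\subseteq\{\by\in\Gamma_{d(\phi)}\mid\by_s=\bx\}$. It is required that $E_\phi(\bx)=\{\bx\}$ when $s=d(\phi)$, and that for $s\le t\le d(\phi)$,
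\begin{equation}\label{eq:parts}
\by\in E_\phi(\by_s)\iff \by_t\in E_{\phi\dn{t}}(\by_s)\ \text{ and }\ \by\in E_\phi(\by_t).
\end{equation}
The \emph{solutions} of $\phi$ are the elements of $c_\phi=E_\phi(\diamond)$. The family is \emph{piecewise extensible} if, for all $\phi_1,\phi_2$ with domains $d_1,d_2$, all $t$ with $d_1\wedge d_2\le t\le d_1\vee d_2$, and all $\bz\in\Gamma_{d_1\vee d_2}$,
\begin{equation}\label{eq:piece}
\bz_{d_j}\in E_{\phi_j}(\bz_{t\wedge d_j})\text{ for }j=1,2\quad\Longrightarrow\quad\bz\in E_{\phi_1\otimes\phi_2}(\bz_t).
\end{equation}
We have made explicit two conventions that are tacit in \cite{RC}: restrictions compose, and an extension of $\bx$ restricts to $\bx$.

A \emph{system} is a valuation algebra together with a configuration system and a family of extension sets. We call it \emph{standard} if it is merge-friendly and piecewise extensible and all its extension sets are nonempty.

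\begin{example}[Max-sum systems]\label{ex:max}
Let $\Gamma$ be merge-friendly and let $G$ be a totally ordered abelian group, by default $\mathbb Z$. The valuations with domain $s$ are the functions $F:\Gamma_s\to G\cup\{-\infty\}$ with finitely many values. Put
\begin{gather*}
(F\otimes F')(\bz)=F(\bz_{d(F)})+F'(\bz_{d(F')}),\qquad F\dn{s}(\bx)=\max\{F(\by)\mid\by_s=\bx\},\\
E_F(\bx)=\{\by\mid\by_s=\bx,\ F(\by)=F\dn{s}(\bx)\}.
\end{gather*}
This is a standard system. Among the axioms only A5 needs an argument. Let $x=d(F)$, $y=d(F')$, $x\le z\le x\vee y$ and $\bx\in\Gamma_z$. Let $\bz$ range over the elements of $\Gamma_{x\vee y}$ that restrict to $\bx$. Then $\bz_x=\bx_x$ is fixed. Since $z\vee y=x\vee y$, merge-friendliness shows that $\bz_y$ ranges over all elements of $\Gamma_y$ that restrict to $\bx_{z\wedge y}$. This gives A5, the labels being equal by modularity.

Condition \eqref{eq:parts} follows from $F(\by)\le F\dn{t}(\by_t)\le F\dn{s}(\by_s)$. In \eqref{eq:piece}, $\bz$ maximizes both summands among the configurations that restrict to $\bz_t$, so it maximizes their sum.
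\end{example}

\subsection{Finding a solution of a factorized valuation}

\begin{problem}[Solution finding]
Given valuations $\phi_1,\dots,\phi_n$ with domains $d_1,\dots,d_n$, find an element of $c_\phi$, where $\phi=\phi_1\otimes\dots\otimes\phi_n$.
\end{problem}

A \emph{covering tree} is a finite rooted tree with labels $\lambda(i)\in D$, in which each factor $\phi_\ell$ is assigned to a node $i$ with $d_\ell\le\lambda(i)$. A node $i$ with parent $p(i)$ has separator $s_i=\lambda(i)\wedge\lambda(p(i))$, and the root has separator $\bot$. A covering tree is a \emph{join tree} if $\lambda(i)\wedge\lambda(j)\le\lambda(k)$ whenever $k$ is on the path from $i$ to $j$. Let $\psi_i$ be the combination of $e$ and the factors assigned to $i$. The algorithm has two phases.

\begin{description}
\item[\textsc{Collect}.] From the leaves up, node $i$ computes
\[
\psi'_i=\psi_i\otimes\bigotimes_{p(j)=i}\mu_j,\qquad \omega_i=d(\psi'_i),\qquad m_i=s_i\wedge\omega_i,\qquad \mu_i=(\psi'_i)\dn{m_i}.
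\]
\item[\textsc{Extend}.] From the root down, node $i$ chooses $\eta_i\in E_{\psi'_i}(\nu_i)$, where $\nu_i=\diamond$ at the root and $\nu_i=(\eta_{p(i)})_{m_i}$ elsewhere.
\end{description}
We project to $m_i$ so that messages are always defined; $m_i=s_i$ whenever the projection to $s_i$ exists. Note that $\omega_i\le\lambda(i)$, that $m_i\le\omega_{p(i)}$ and that $\bigvee_i\omega_i=d(\phi)$. The elements $\omega_i$ and $m_i$ depend only on the tree and on $d_1,\dots,d_n$.

A \emph{run} is a full family of choices $(\eta_i)$. The algorithm is \emph{sound} if every run has a merger and all its mergers are solutions of $\phi$. It is \emph{complete} if every solution is a merger of some run. It is \emph{non-blocking} if, once the root has chosen, no node ever meets an empty extension set.

\section{Generic solutions on covering join trees}

The main theorem of \cite{RC} asserts that \CE{} is sound on every covering join tree, in every merge-friendly and piecewise extensible system. Its proof infers from the join tree property that what one subtree shares with all the others together lies below the label of the root. That step needs distributivity, and the assertion fails without it.

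\begin{counter}
Let $D$ be the lattice of subspaces of $\mathbb F_2^2$, and let $\Gamma_s$ be the set of linear forms on $s$. Two forms that agree on $s\cap t$ extend to $s+t$, so Example~\ref{ex:max} gives a standard system. Let $d_1,d_2,d_3$ be the lines spanned by $v_1$, $v_2$ and $v_3=v_1+v_2$. Put $(b_1,b_2,b_3)=(0,0,1)$, and let $\phi_\ell(\bx)$ be $1$ if $\bx(v_\ell)=b_\ell$ and $0$ otherwise.

The three lines meet pairwise in $\bot$, so the path labeled $d_1,d_2,d_3$ is a covering join tree. All messages are constants, and the only run gives $v_1,v_2,v_3$ the values $0,0,1$. No linear form does so. Hence the run has no merger.
\end{counter}

\section{Exact conditions for generic solutions}

We begin by introducing the trees that take the place of join trees. We then state the two correctness theorems, establish two lemmas on separators, and prove the theorems.

\subsection{Separating trees}

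Write $[n]=\{1,\dots,n\}$. For $I\subseteq[n]$ put
\[
d_I=\bigvee_{\ell\in I}d_\ell,\qquad \sigma_I=d_I\wedge d_{[n]\setminus I},
\]
with $d_\emptyset=\bot$. We call $\sigma_I$ the \emph{boundary} of $I$. In a covering tree, let $I_i$ be the set of indices of the factors assigned to $i$ or to its descendants.

\begin{defn}
A covering tree is \emph{separating} if $\sigma_{I_i}\le s_i$ for every node $i$.
\end{defn}

This is a form of the Markov tree condition \cite{K17}, imposed on the domains of the factors instead of the labels. The boundaries are those familiar from branch decompositions \cite{RS}. Every tree with an assignment of factors has a least separating labeling: label $i$ with the join of $d(\psi_i)$, $\sigma_{I_i}$, and the $\sigma_{I_j}$ for its children $j$.

\subsection{Necessary and sufficient conditions for the correctness of \CE}

A \emph{split} is a triple $(\chi,\psi,t)$ with $\chi,\psi\in\Phi$ and $d(\chi)\le t\le d(\chi)\vee d(\psi)$. For a split, write $\theta=\chi\otimes\psi$ and $m=t\wedge d(\psi)$. Each of the following conditions is understood to range over all splits.
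\begin{description}
\item[(S)] If $\bx\in c_{\theta\dn{t}}$ and $\by\in E_\psi(\bx_m)$, then $\bx$ and $\by$ have a merger, and all their mergers lie in $c_\theta$.
\item[(N)] If $\bx\in c_{\theta\dn{t}}$, then $E_\psi(\bx_m)\neq\emptyset$.
\item[(C)] If $\bz\in c_\theta$, then $\bz_{d(\psi)}\in E_\psi(\bz_m)$.
\end{description}
They are lattice counterparts of piecewise completability and its variants \cite{RCP}.

\begin{thm}\label{thm:exact}
Fix a system, and consider \CE{} on all separating trees of all factorizations.
\begin{enumerate}
\item It is sound if and only if \textup{(S)} holds.
\item It is sound and non-blocking if and only if \textup{(S)} and \textup{(N)} hold. In that case it finds a solution whenever there is one.
\item It is complete if and only if \textup{(C)} holds.
\end{enumerate}
Every merge-friendly and piecewise extensible system satisfies \textup{(S)}.
\end{thm}

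\begin{thm}\label{thm:trees}
Let $D$ be modular. A covering tree for $d_1,\dots,d_n\in D$ is separating if and only if \CE{} is sound on it for all factors with these domains, in every standard system over $D$. All covering join trees over $D$ are separating if and only if $D$ is distributive.
\end{thm}

Thus the theorem of \cite{RC} follows for distributive $D$ and is false for every other modular $D$. Its two hypotheses can both fail while (S), (N) and (C) hold.

\begin{example}
Take two variables, with $\Gamma_{\{u\}}=\Gamma_{\{v\}}=\{0,1\}$ and $\Gamma_{\{u,v\}}=\{00,01,10\}$, and one valuation for each domain. Let $\by\in E_\phi(\by_s)$ when $s=d(\phi)$ or $\by$ has only zero entries. Then \eqref{eq:parts} holds, the solutions are the zero configurations, and (S), (N) and (C) follow. However, the values $u=1$ and $v=1$ have no merger, and \eqref{eq:piece} fails for $d_1=t=\{u\}$, $d_2=\{v\}$ and $\bz=10$.
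\end{example}

\paragraph{Two lemmas on separators.}
The first lemma collects two elementary consequences of modularity.

\begin{lem}\label{lem:mod}
\textup{(a)} If $c\wedge(a\vee b)\le a$, then $b\wedge(a\vee c)=b\wedge a$.

\textup{(b)} If $I,J\subseteq[n]$ are disjoint, then each of $\sigma_I,\sigma_J,\sigma_{I\cup J}$ is below the join of the other two.
\end{lem}
\begin{proof}
For (a), we have
\[
b\wedge(a\vee c)=b\wedge(a\vee b)\wedge(a\vee c)=b\wedge\bigl(a\vee(c\wedge(a\vee b))\bigr)=b\wedge a.
\]
For (b), put $a=d_I$, $b=d_J$ and $c=d_{[n]\setminus(I\cup J)}$. The three boundaries are $a\wedge(b\vee c)$, $b\wedge(a\vee c)$ and $c\wedge(a\vee b)$. Using the modular law twice,
\[
\sigma_I\vee\sigma_J=\bigl(a\vee(b\wedge(a\vee c))\bigr)\wedge(b\vee c)=(a\vee b)\wedge(a\vee c)\wedge(b\vee c).
\]
This is symmetric in $a,b,c$, so any two of the boundaries have the same join.
\end{proof}

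The second lemma presents a separating tree as a sequence of splits.

\begin{lem}\label{lem:order}
Number the nodes of a covering tree $1,\dots,h$, with parents before children, and put $u_k=\omega_1\vee\dots\vee\omega_k$. The tree is separating if and only if
\begin{equation}\label{eq:order}
u_{k-1}\wedge\omega_k=m_k\qquad\text{for }k=2,\dots,h.
\end{equation}
In that case $\phi\dn{u_1}=\psi'_1$, and for each $k\ge2$ there is a split $(\chi_k,\psi'_k,u_{k-1})$ with $\chi_k\otimes\psi'_k=\phi\dn{u_k}$.
\end{lem}
\begin{proof}
Suppose that the tree is separating. We claim that $\sigma_{I_k}\le m_k\le\omega_k\le d_{I_k}$ for all $k$, and argue from the leaves up. The set $I_k$ is the disjoint union of the indices assigned to $k$ and the sets $I_j$ of its children. So Lemma~\ref{lem:mod}(b) gives
\[
\sigma_{I_k}\le d(\psi_k)\vee\bigvee_{p(j)=k}m_j=\omega_k\le d_{I_k}.
\]
Together with $\sigma_{I_k}\le s_k$, this proves the claim. Now define
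\[
\theta_k=\bigotimes_{i\le k}\psi_i\otimes\bigotimes_{p(j)\le k<j}\mu_j,\qquad
\chi_k=\bigotimes_{i<k}\psi_i\otimes\bigotimes_{p(j)<k<j}\mu_j .
\]
Then $\theta_1=\psi'_1$ and $\theta_h=\phi$. For $k\ge2$ we have $\theta_k=\chi_k\otimes\psi'_k$ and $\theta_{k-1}=\chi_k\otimes\mu_k$. Hence $d(\theta_k)=d(\theta_{k-1})\vee\omega_k$, and so $d(\theta_k)=u_k$. In particular $(\chi_k,\psi'_k,u_{k-1})$ is a split.

The nodes $i<k$ lie outside the subtree of $k$, and so do the subtrees of the nodes $j$ with $p(j)<k<j$. Therefore $d(\chi_k)\le d_{[n]\setminus I_k}$, and $d(\chi_k)\wedge\omega_k\le\sigma_{I_k}\le m_k$. By modularity,
\[
u_{k-1}\wedge\omega_k=(m_k\vee d(\chi_k))\wedge\omega_k=m_k\vee(d(\chi_k)\wedge\omega_k)=m_k .
\]
This is \eqref{eq:order}. Axiom A5 now gives $\theta_k\dn{u_{k-1}}=\chi_k\otimes\mu_k=\theta_{k-1}$, so $\theta_k=\phi\dn{u_k}$ by A4 and A6.

Conversely, assume \eqref{eq:order} and fix a node $i\ge2$. For $k\ge i$, let $L_k$ be the join of the $\omega_j$ with $j\le k$ in the subtree of $i$, and let $R_k$ be the join of the other $\omega_j$ with $j\le k$. Then $L_i\wedge R_i=m_i$. A node $k>i$ is on the same side as its parent, and
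\[
\omega_k\wedge(L_{k-1}\vee R_{k-1})=m_k\le\omega_{p(k)}.
\]
Apply Lemma~\ref{lem:mod}(a) with $c=\omega_k$, taking for $a$ whichever of $L_{k-1},R_{k-1}$ belongs to the side of $p(k)$ and for $b$ the other. It gives $L_k\wedge R_k=L_{k-1}\wedge R_{k-1}$. Hence $\sigma_{I_i}\le L_h\wedge R_h=m_i\le s_i$.
\end{proof}

\paragraph{Proofs of the correctness theorems.}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take a separating tree, numbered as in Lemma~\ref{lem:order} in the order in which the nodes choose.

Assume (S). We show by induction that $\eta_1,\dots,\eta_k$ have a merger, and that all their mergers are solutions of $\phi\dn{u_k}$. For $k=1$ this holds because $\psi'_1=\phi\dn{u_1}$. Let $k\ge2$. The mergers of $\eta_1,\dots,\eta_k$ are exactly the mergers of $\eta_k$ with a merger $\bx$ of $\eta_1,\dots,\eta_{k-1}$. Such an $\bx$ exists, and each one is a solution of $\phi\dn{u_{k-1}}$ with $\bx_{m_k}=\nu_k$. By \eqref{eq:order}, condition (S) for the split $(\chi_k,\psi'_k,u_{k-1})$ completes the step. The case $k=h$ is soundness.

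If (N) holds too, the same split shows that $E_{\psi'_k}(\nu_k)\neq\emptyset$. The root can choose whenever $\phi$ has a solution $\bz$, since $\bz_{u_1}\in c_{\psi'_1}$ by \eqref{eq:parts}.

Assume (C), and let $\bz\in c_\phi$. By \eqref{eq:parts}, $\bz_{u_k}$ is a solution of $\phi\dn{u_k}$ for each $k$. So $\bz_{\omega_1}\in c_{\psi'_1}$, and (C) gives $\bz_{\omega_k}\in E_{\psi'_k}(\bz_{m_k})$ for $k\ge2$. Thus $(\bz_{\omega_k})$ is a run with merger $\bz$.

For the converses, take a split $(\chi,\psi,t)$. Assign $\chi$ to a root labeled $t$, and $\psi$ to a child labeled $d(\psi)$. This tree is separating, because $d(\chi)\wedge d(\psi)\le m$. By A5 the root computes $\theta\dn{t}$. The runs are therefore the pairs $(\bx,\by)$ in (S). Being sound, non-blocking or complete on this tree implies (S), (N) or (C), respectively, for the split.

Finally, let the system be merge-friendly and piecewise extensible, and let $\bx,\by$ be as in (S). They agree on $m$, so they have a merger. Any merger $\bz$ satisfies $\bz_{d(\psi)}\in E_\psi(\bz_m)$. It also satisfies $\bz_{d(\chi)}\in E_\chi(\bz_{t\wedge d(\chi)})$, because $t\wedge d(\chi)=d(\chi)$. Then $\bz\in E_\theta(\bx)$ by \eqref{eq:piece}, and $\bz\in c_\theta$ by \eqref{eq:parts}.
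\end{proof}

To prove Theorem~\ref{thm:trees} we need a configuration system that is available over every modular lattice, including those with no linear representation. Let
\[
\Lambda_s=\{w\in D\mid w\le s\},\qquad w_t=w\wedge t\quad(t\le s).
\]
This configuration system is merge-friendly. If $w\le s$ and $w'\le t$ agree on $s\wedge t$, then $w\wedge t=w'\wedge s$. Hence $(w\vee w')\wedge s=w\vee(w'\wedge s)=w$, and likewise $(w\vee w')\wedge t=w'$.

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Soundness on separating trees follows from Theorem~\ref{thm:exact}. If the tree is not separating, Lemma~\ref{lem:order} gives a $k$ with $u_{k-1}\wedge\omega_k>m_k$. Use the max-sum system on $\Lambda$, with all factors identically zero. Then every family with $\eta_i\le\omega_i$ and $\eta_i\wedge m_i=\eta_{p(i)}\wedge m_i$ is a run. One such family is
\[
\eta_i=\omega_i\quad(i<k),\qquad \eta_i=\eta_{p(i)}\wedge m_i\quad(i\ge k).
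\]
A merger $w$ would satisfy both $w\ge u_{k-1}$ and $w\wedge\omega_k=\eta_k=m_k$, which is impossible.

If $D$ is distributive, $\sigma_{I_i}$ is the join of the elements $d_\ell\wedge d_{\ell'}$ with $\ell\in I_i$ and $\ell'\notin I_i$. The path between the nodes of $\phi_\ell$ and $\phi_{\ell'}$ contains $i$ and $p(i)$, so in a join tree each of these elements is below $s_i$.

A modular lattice that is not distributive contains a diamond \cite{DP}, that is, three incomparable elements $d_1,d_2,d_3$ with equal pairwise meets and equal pairwise joins. The path with these labels, rooted at its first node, is a covering join tree. It is not separating, since $\sigma_{\{3\}}=d_3>d_2\wedge d_3$.
\end{proof}

\section{Optimality among generic algorithms}

The cost of local computation is governed by the domains on which it operates. We now ask whether another algorithm could use smaller domains than \CE{} does on its best tree. It might, for instance, reuse factors, pass messages around cycles, or adapt its queries to earlier answers. We first state the answer, then prove it for all modular lattices, and finally sharpen it for variable systems.

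\subsection{Algorithms confined to a family of domains}

Fix $d_1,\dots,d_n\in D$ and a downward closed set $\K\subseteq D$ that contains them. An \emph{input} is a sequence of $n$ valuations with these domains.

\begin{defn}\label{def:alg}
A \emph{$\K$-expression} is a term built from $e$ and the symbols $\phi_1,\dots,\phi_n$ by combination and projection, in which every subterm has its domain in $\K$. Symbols may be repeated.

A \emph{generic $\K$-algorithm} knows $D$, the domains $d_i$ and the configuration system, and accesses its input only through queries. A query names a $\K$-expression $\tau$ and any configuration $\bx$ with scope below $d(\tau)$. The answer is the whole set $E_\tau(\bx)$, with $\tau$ evaluated on the input. The algorithm may be adaptive and randomized, and there is no bound on its time or its number of queries.
\end{defn}

\begin{defn}
The \emph{$\K$-decomposable} subsets of $[n]$ are generated by two rules. Sets with at most one element are $\K$-decomposable. If $I$ and $J$ are disjoint and $\K$-decomposable, and $\sigma_I\vee\sigma_J\in\K$, then $I\cup J$ is $\K$-decomposable.
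\end{defn}

\begin{thm}\label{thm:opt}
For $D$ modular and $d_1,\dots,d_n$ and $\K$ as above, the following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] The set $[n]$ is $\K$-decomposable.
\item[\textup{(ii)}] There is a separating tree with all labels in $\K$.
\item[\textup{(iii)}] There is a covering tree with all labels in $\K$ on which \CE{} finds a solution for every input, in every standard system over $D$.
\item[\textup{(iv)}] For some $\varepsilon>0$, some generic $\K$-algorithm finds a solution with probability at least $\varepsilon$ for every input, in every standard system over $D$.
\end{enumerate}
\end{thm}

The substance is that (iv) implies (i). Call a family of $N$ inputs in one system \emph{confusing} if every query has the same answer on all of them, while their $N$ combinations have nonempty and pairwise disjoint solution sets. A generic $\K$-algorithm has the same output distribution on all these inputs. So on one of them it succeeds with probability at most $1/N$.

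\subsection{Constructing confusing inputs}

In Lemmas \ref{lem:block} to \ref{lem:confuse} we assume that $[n]$ is not $\K$-decomposable, and we fix $N\ge2$. We isolate a connected set $B$ of factors, build $N$ candidate solutions that cannot be mixed on $B$, and give them equal total weight. The tie is then broken in a way that no $\K$-expression reveals.

\begin{lem}\label{lem:block}
There is a set $B\subseteq[n]$ that is not $\K$-decomposable, such that $\sigma_B=\bot$ and $d_J\wedge d_{B\setminus J}\ne\bot$ whenever $\emptyset\ne J\subsetneq B$. In particular, $|B|\ge2$ and $d_i\ne\bot$ for $i\in B$.
\end{lem}
\begin{proof}
Choose $B$ minimal among the sets that have boundary $\bot$ and are not $\K$-decomposable. The set $[n]$ is one of them. Suppose that $d_J\wedge d_{B\setminus J}=\bot$ with $\emptyset\ne J\subsetneq B$. Lemma~\ref{lem:mod}(a), with $a=d_{B\setminus J}$, $b=d_J$ and $c=d_{[n]\setminus B}$, gives $\sigma_J=\bot$. Symmetrically, $\sigma_{B\setminus J}=\bot$. By minimality $J$ and $B\setminus J$ are $\K$-decomposable. Then so is $B$, a contradiction.
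\end{proof}

\begin{lem}\label{lem:rigid}
There are a merge-friendly configuration system and configurations $\ba^1,\dots,\ba^N$ with scope $d_{[n]}$ such that:
\begin{enumerate}
\item[\textup{(a)}] for each $i\in B$, the restrictions $\ba^1_{d_i},\dots,\ba^N_{d_i}$ are distinct;
\item[\textup{(b)}] if $\bz$ has scope $d_{[n]}$ and $\bz_{d_i}=\ba^{q_i}_{d_i}$ for all $i\in B$, then all the $q_i$ are equal.
\end{enumerate}
\end{lem}
\begin{proof}
Take the product of copies of $\Lambda$ indexed by the pairs $(p,H)$ with $p\in[N]$ and $H\subseteq B$. It is merge-friendly, since mergers can be formed coordinatewise. Let the $(p,H)$ coordinate of $\ba^q$ be $d_{[n]}$ if $p=q$, and $d_H$ otherwise. The $(q,\emptyset)$ coordinate of $\ba^{q'}_{d_i}$ is $d_i$ if $q'=q$ and $\bot$ if not, which proves (a).

For (b), let $p$ be one of the $q_i$, and let $J=\{i\in B\mid q_i=p\}$. We show by induction on $|H|$ that $d_J\wedge d_H=\bot$ for all $H\subseteq B\setminus J$. This is clear for $H=\emptyset$. Suppose it holds for $H$, and let $i\in B\setminus(J\cup H)$. The $(p,H)$ coordinate $w$ of $\bz$ satisfies $w\wedge d_j=d_j$ for $j\in J\cup H$, and $w\wedge d_i=d_H\wedge d_i$. Hence
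\[
d_i\wedge(d_H\vee d_J)\le d_i\wedge w\le d_H .
\]
Lemma~\ref{lem:mod}(a) gives $d_J\wedge d_{H\cup\{i\}}=d_J\wedge d_H=\bot$, which completes the induction. Thus $d_J\wedge d_{B\setminus J}=\bot$, and $J=B$ by Lemma~\ref{lem:block}.
\end{proof}

\paragraph{Tags.}
We next build a valuation algebra that records how the factors in $B$ have been used. Its valuations with domain $x$ are the pairs $(x,I)$, where the \emph{tag} $I$ is either a symbol $*$ or a subset of $B$ with $\sigma_I\le x$. The operations are
\begin{align*}
(x,I)\otimes(y,J)&=\begin{cases}(x\vee y,\,I\cup J)&\text{if $I$ and $J$ are disjoint sets,}\\(x\vee y,\,*)&\text{otherwise,}\end{cases}\\
(x,I)\dn{z}&=\begin{cases}(z,I)&\text{if $I$ is a set and $\sigma_I\le z$,}\\(z,*)&\text{otherwise.}\end{cases}
\end{align*}

\begin{lem}\label{lem:tags}
These operations define a valuation algebra with identity $(\bot,\emptyset)$.
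\end{lem}
\begin{proof}
Combination is well defined by Lemma~\ref{lem:mod}(b), and all axioms except A5 are immediate. For A5, let $x\le z\le x\vee y$, and compare $((x,I)\otimes(y,J))\dn{z}$ with $(x,I)\otimes(y,J)\dn{z\wedge y}$. Both have domain $z$. Both have tag $*$ unless $I$ and $J$ are disjoint sets, so assume that they are. Each side then has tag $I\cup J$ or $*$. The first has tag $I\cup J$ exactly when $\sigma_{I\cup J}\le z$. Since $\sigma_J\le y$, the second has tag $I\cup J$ exactly when $\sigma_J\le z$. As $\sigma_I\le x\le z$, these conditions are equivalent by Lemma~\ref{lem:mod}(b).
\end{proof}

\begin{lem}\label{lem:confuse}
On any configuration system as in Lemma~\ref{lem:rigid}, there is a standard system with a confusing family of $N$ inputs.
\end{lem}
\begin{proof}
\emph{Weights.} Renumber so that $B=[b]$. Put $\gamma_i=(2N)^i$ for $i<b$, and $\gamma_b=-\sum_{i<b}\gamma_i$. We claim that
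\begin{equation}\label{eq:inj}
\text{for }I\subsetneq B,\text{ the map }(q_i)_{i\in I}\mapsto\textstyle\sum_{i\in I}q_i\gamma_i\text{ is injective on }[N]^I.
\end{equation}
Let $\delta$ be the difference of two vectors with the same image, extended by zeros to $B$. Then $\sum_{i<b}(\delta_i-\delta_b)(2N)^i=0$, and $|\delta_i-\delta_b|<2N$. A first nonzero coefficient would be divisible by $2N$, so all the $\delta_i$ are equal. One of them is zero, because $I\ne B$. This proves \eqref{eq:inj}.

\emph{The algebra.} Use Example~\ref{ex:max} with $G=\mathbb Z^2$, ordered lexicographically. For $r\in[N]$ and $i\in B$, define $f_i^r$ on $\Gamma_{d_i}$ by
\[
f_i^r(\ba^q_{d_i})=(q\gamma_i,\ \mathbf 1_{q=r})\quad(q\in[N]),\qquad f_i^r=-\infty\text{ elsewhere}.
\]
For $i\notin B$ let $f_i^r$ be the zero function on $\Gamma_{d_i}$. Pairs $(F,I)$, consisting of a max-sum valuation and a tag for the same domain, form a valuation algebra under componentwise operations. The $r$th input is
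\[
\phi_i^r=(f_i^r,\{i\})\quad(i\in B),\qquad\phi_i^r=(f_i^r,\emptyset)\quad(i\notin B).
\]
Let $\Phi$ be the subalgebra generated by the identity and all the $\phi_i^r$.

\emph{The extension sets.} Write $F^\circ$ for the first coordinate of $F$, with $-\infty$ left unchanged. Taking the first coordinate is additive and monotone. So $F\mapsto F^\circ$ commutes with combination and projection, and $E_F(\bx)\subseteq E_{F^\circ}(\bx)$. Define
\[
E_{(F,I)}(\bx)=\begin{cases}E_F(\bx)&\text{if }I=B,\\E_{F^\circ}(\bx)&\text{otherwise.}\end{cases}
\]
These sets are nonempty. Since $\sigma_B=\bot$, a projection of a valuation has tag $B$ exactly when the valuation does. Hence \eqref{eq:parts} is inherited from Example~\ref{ex:max}.

Suppose that $(F,I)\in\Phi$ and $I$ is a set. Then there are fixed $r_i\in[N]$, for $i\in I$, such that every finite value of $F$ has the form $\sum_{i\in I}(q_i\gamma_i,\mathbf 1_{q_i=r_i})$. This holds for the generators, and it is preserved by projection and by combination with disjoint tags. If $I\ne B$, then by \eqref{eq:inj} distinct values of $F$ have distinct first coordinates, so $E_F=E_{F^\circ}$. Thus $E_{(F,I)}=E_F$ whenever $I$ is a set.

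We can now check \eqref{eq:piece} for $(F_1,I_1)\otimes(F_2,I_2)$. If this combination has tag $B$, then $I_1$ and $I_2$ are sets, and we apply \eqref{eq:piece} to $F_1$ and $F_2$. Otherwise we use $E_{(F_j,I_j)}(\bx)\subseteq E_{F_j^\circ}(\bx)$ and apply \eqref{eq:piece} to $F_1^\circ$ and $F_2^\circ$. So the system is standard.

\emph{The queries.} The tag of a $\K$-expression is either $*$ or a $\K$-decomposable set. This holds for the symbols and is preserved by projection. If subterms with domains $x,y$ and disjoint tags $I,J$ are combined, then $\sigma_I\vee\sigma_J\le x\vee y\in\K$, so it is preserved by combination too. In particular no $\K$-expression has tag $B$. Its extension sets therefore depend only on the functions $(f_i^r)^\circ$, which do not depend on $r$.

\emph{The solutions.} The combination of the $r$th input has tag $B$. By Lemma~\ref{lem:rigid}(b), it is finite at $\bz$ exactly when there is a single $q$ with $\bz_{d_i}=\ba^q_{d_i}$ for all $i\in B$. Its value there is $(0,b\,\mathbf 1_{q=r})$, because the $\gamma_i$ sum to zero. The solutions are thus the $\bz$ with $\bz_{d_i}=\ba^r_{d_i}$ for all $i\in B$. They include $\ba^r$, and for different $r$ these sets are disjoint by Lemma~\ref{lem:rigid}(a).
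\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Assume (i). A derivation of $[n]$ gives a binary tree whose leaves are the singletons and whose other nodes are the disjoint unions of their two children. Assign $\phi_i$ to the leaf $\{i\}$ and label that leaf $d_i$. Label a node with children $I,J$ by $\sigma_I\vee\sigma_J$. All labels are in $\K$. The boundary of a node is below the label of its parent. It is also below its own label, trivially at a leaf and by Lemma~\ref{lem:mod}(b) elsewhere. This gives (ii).

Standard systems satisfy (S) and (N) and have nonempty solution sets, so (ii) implies (iii) by Theorem~\ref{thm:exact}. Every valuation formed at node $i$ has its domain below $\lambda(i)$. So on the tree in (iii), \CE{} is a generic $\K$-algorithm, and (iv) holds with $\varepsilon=1$. Finally, if (i) fails, Lemma~\ref{lem:confuse} with $N>1/\varepsilon$ shows that (iv) fails.
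\end{proof}

\begin{example}
Let $D$ be the lattice of subspaces of $\mathbb Q^k$, with $k\ge2$. Let $d_1,\dots,d_{3k}$ be lines, any $k$ of which span. The path labeled by these lines is a covering join tree with one-dimensional labels. However, every binary decomposition of $[3k]$ has a part $I$ with $k\le|I|\le2k$, and then $\sigma_I=\mathbb Q^k$. So (iv) holds only for $\K=D$. Outside distributive lattices, a narrow join tree thus need not help any generic algorithm.
\end{example}

\subsection{Variable systems}

The algebra in Lemma~\ref{lem:confuse} was designed for the lower bound. For sets of variables, one may prescribe the frames, or else dispense with tags and use the ordinary max-sum algebra. The proof of the second statement unfolds all expressions into one instance, an idea that comes from the chase arguments of database theory \cite{SS}. To this instance we add $N$ candidate optima that no query can compare.

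\begin{thm}\label{thm:var}
Let $D$ be the power set of a finite set of variables. Suppose that $[n]$ is not $\K$-decomposable, and let $N\ge2$.
\begin{enumerate}
\item Every variable system whose frames all have at least $N$ elements carries a standard system with a confusing family of $N$ inputs.
\item There is a variable system with countable frames whose max-sum system has a confusing family of $N$ inputs, with factor values in $\{0,-1,-2,-\infty\}$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $B$ from Lemma~\ref{lem:block}. The domains $d_i$ with $i\in B$ are nonempty, are connected through shared variables, and share no variable with the other factors.

For the first statement, let $\ba^q$ give each variable the $q$th of $N$ chosen values. Both properties in Lemma~\ref{lem:rigid} hold, so Lemma~\ref{lem:confuse} applies.

For the second, view a $\K$-expression $\tau$ as a rooted tree whose nodes carry the domains of the subterms. A \emph{copy} of a variable $u$ in $\tau$ is a connected component of the set of nodes whose domain contains $u$. It is \emph{free} if it contains the root. An assignment of values to the copies gives each leaf a tuple, and hence a value. By induction on $\tau$, the max-sum value of $\tau$ at $\by$ is the largest sum of leaf values over the assignments that agree with $\by$ on the free copies.

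Let $\Omega_u$ be the disjoint union of $[N]$ and the set of all copies of $u$ in all $\K$-expressions, where copies in different expressions are distinct. This set is countable. The copies that contain a leaf with symbol $\phi_i$ form a tuple with scope $d_i$. Let $R_i$ be the set of all such tuples. In the $r$th input, the factors with $i\notin B$ are zero, and for $i\in B$,
\[
\phi_i^r(\bx)=\begin{cases}0&\text{if }\bx\in R_i,\\-1&\text{if $\bx$ is constantly $r$,}\\-2&\text{if $\bx$ is constantly $q$, for some $q\in[N]\setminus\{r\}$,}\\-\infty&\text{otherwise.}\end{cases}
\]

\emph{The solutions.} Suppose that $\bz_{d_i}\in R_i$ for all $i\in B$. For each $i\in B$, choose a leaf with symbol $\phi_i$ that gives $\bz_{d_i}$. Two chosen leaves that share a variable lie in the same copy of it. By connectedness, all chosen leaves lie in one expression. For a node $v$ of that expression, let $J_v$ be the set of $i\in B$ whose leaf is in the subtree of $v$. A variable in $\sigma_{J_v}$ has a copy that contains one chosen leaf inside this subtree and one outside, so it belongs to the domain of $v$. At a combination node with children $v,v'$ we thus have $\sigma_{J_v}\vee\sigma_{J_{v'}}\in\K$. By induction every $J_v$ is $\K$-decomposable. At the root $J_v=B$, a contradiction.

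By connectedness again, a tuple of finite total value is therefore constant on $d_B$, with value in $[N]$. So the solutions of the $r$th input are the tuples that are constantly $r$ on $d_B$.

\emph{The queries.} Fix a query $(\tau,\bx)$. Link two leaves of $\tau$ with indices in $B$ when they share a copy, and call the connected classes \emph{clusters}. Different clusters involve disjoint sets of copies, and the remaining leaves contribute zero. Which assignments have finite value does not depend on $r$. In such an assignment, each cluster is of one of two kinds. Either all its leaves receive tuples from their sets $R_i$ and it contributes $0$, or all its copies receive the same $q\in[N]$ and it contributes a negative amount. If $\bx$ fixes no copy of a cluster, the first kind is available: give each copy itself as its value.

If no assignment of finite value agrees with $\bx$, then $E_\tau(\bx)$ consists of all tuples with scope $d(\tau)$ that restrict to $\bx$, for every $r$. Otherwise, $\bx$ determines the contribution of each cluster in which it fixes a copy. So an assignment that agrees with $\bx$ is optimal exactly when it has finite value and all the other clusters are of the first kind. This description does not involve $r$. The set $E_\tau(\bx)$ consists of the restrictions of these assignments to the free copies, so it does not depend on $r$ either.
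\end{proof}

\begin{cor}
Let $d_1,\dots,d_n$ be sets of variables, and let $w$ be the treewidth of the graph that joins two variables when they occur in a common $d_i$. Let $\K$ consist of the sets of at most $k$ variables, where $k\ge\max_i|d_i|$. If $k\ge w+1$, then \CE{} solves every input in every standard system within $\K$. If $k\le w$, then no generic $\K$-algorithm has success probability bounded away from zero on max-sum inputs with countable frames, and none succeeds with probability above $1/2$ on all inputs in all standard systems with Boolean frames.
\end{cor}
\begin{proof}
In the least separating labeling of a tree, a variable occupies the smallest subtree that contains the nodes of its factors. So this labeling is a join tree. Conversely, covering join trees are separating by Theorem~\ref{thm:trees}. Since every clique of a graph lies in a bag of each of its tree decompositions, condition (ii) of Theorem~\ref{thm:opt} holds exactly when $k\ge w+1$. Now apply Theorems~\ref{thm:opt} and~\ref{thm:var}.
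\end{proof}

\section{Conclusions}

For every lattice of domains allowed by the axioms, we have identified the trees on which \CE{} is sound in all standard systems, and the systems in which it is sound or complete on all those trees. We have also shown that, for given factor domains, any downward closed family of domains that suffices for some generic algorithm in all standard systems suffices for \CE.

The lower bound concerns the access model of Definition~\ref{def:alg}. It does not apply to methods that read table entries, introduce valuations of their own, or rely on a restricted class of inputs. For sets of variables it holds in the ordinary max-sum algebra on countable frames. We do not know whether max-sum systems without tags suffice over every modular lattice.

\end{document}
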